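\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\F{\mathcal{F}}
\newcommand\Ls{\mathcal{L}}
\newcommand\Cyl{\mathrm{Cyl}}
\newcommand\ip[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\title{Loss landscapes of under-parameterized non-linear systems:\\ the PL$^*$ threshold for classification is $\sqrt n$ parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PL$^*$ condition explains the fast convergence of gradient descent on large non-convex models, and it is usually attributed to over-parameterization. Indeed, a system with fewer parameters than equations cannot be PL$^*$ for all real label vectors. We show that for class labels the threshold is far lower. The least number of parameters of a smooth system whose square loss is PL$^*$ for each of the $2^n$ one-hot labelings of $n$ samples by two classes lies between $\sqrt n$ and $\sqrt n+10$. For any number of classes, $\sqrt{2n}+10$ parameters suffice. The systems we construct are PL$^*$ on the entire parameter space, although their tangent kernels are singular everywhere. The lower bound only requires PL$^*$ in the ball used by the standard convergence theorem. For the relaxed condition PL$^*_\epsilon$ the two-class threshold is $\sqrt n-2\sqrt\epsilon$, again up to an additive $10$. Finally, any fixed fraction of $n$ parameters allows gradient descent to converge at an exponential rate independent of $n$, while $o(n)$ parameters force the condition number to diverge.
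\end{abstract}

\section{Introduction}

Fitting a model to data amounts to solving a system of equations
\[
\F(w)=y,\qquad \F:\R^m\to\R^N,
\]
usually by running gradient descent (GD) on the square loss $\Ls_y(w)=\frac12\|\F(w)-y\|^2$. Liu, Zhu and Belkin~\cite{LZB} proposed to analyze such problems through the PL$^*$ condition
\[
\tfrac12\|\nabla \Ls_y(w)\|^2\ge\mu\,\Ls_y(w),
\]
which yields exponential convergence without convexity. They tied this condition to over-parameterization in both directions. Wide neural networks satisfy it around their initialization. Conversely, if $m<N$, then at every point it fails for some $y$~\cite[Proposition 3]{LZB}. For systems that fall short of over-parameterization they introduced a relaxation, PL$^*_\epsilon$, but did not determine how many parameters it needs.

The converse is proved by choosing $y$ so that the residual lies in the null space of the tangent kernel. This requires real-valued labels. In classification only finitely many vectors $y$ can occur. For $n$ samples and $c$ classes, with the one-hot encoding considered in~\cite{LZB}, there are $N=nc$ equations and the label vector belongs to
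\[
Y_{n,c}=\{e_1,\dots,e_c\}^n\subset\R^{nc}.
\]
Let $m_0(Y_{n,c})$ be the least number of parameters of a single smooth Lipschitz system that is PL$^*$ on all of $\R^m$ for every $y\in Y_{n,c}$. An affine system needs $n(c-1)$ parameters. Our main result says how much non-linearity can save.

\begin{thm}[The PL$^*$ threshold for classification]\label{thm:main}
For all $n\ge1$ and $c\ge2$,
\[
\sqrt n\;\le\; m_0(Y_{n,c})\;\le\;\sqrt{2n(1-1/c)}+10 .
\]
In particular, $\sqrt n\le m_0(Y_{n,2})\le\sqrt n+10$.
\end{thm}

For a million samples and two classes, $999$ parameters are too few. With $1010$ parameters there is a system on which GD fits every labeling exactly, from every initialization. Thus
\begin{center}
{\it In classification, the PL$^*$ condition does not require over-parameterization.}
\end{center}
We now outline the reasons for this threshold and two further results.

\paragraph{Why $\sqrt n$ parameters are needed.}
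Relabeling one sample moves $y$ by $\delta=\sqrt2$, and relabeling all samples moves it by $\delta\sqrt n$. Under PL$^*$, training tolerates changes of labels: if $j$ labels change during a long run, the final residual is at most about $j\delta$. We arrange such runs in a family indexed by the sphere $S^m$. Antipodal runs end with nearly opposite labelings and together contain at most $m$ changes. By the Borsuk--Ulam theorem two antipodal runs end at the same parameter vector, and this forces $m\delta\ge\delta\sqrt n$ (Section~\ref{sec:lower}).

\paragraph{Why $\sqrt n$ parameters are enough.}
We first build a simplicial complex on which all sublevel sets of all the losses are contractible. Filling a hole for one labeling creates holes for the others, and these may have higher dimension. We shape the fillings so that the dimension rises by only one each time the residual grows by $\delta$. The process can stop at the residual of the uninformed predictor, which is $\delta\sqrt n/2$ for two classes. The complex therefore has dimension about $\sqrt n/2$. Turning it into a smooth system on a Euclidean space doubles the dimension (Section~\ref{sec:upper}).

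\paragraph{Further parameters buy conditioning.}
At the threshold the condition number is necessarily exponential in $\sqrt n$. However, for every $\alpha>0$ and all large $n$, there are systems with $\alpha n$ parameters whose condition number is bounded independently of $n$ (Section~\ref{sec:cond}).

\paragraph{What the relaxed condition saves.}
The PL$^*_\epsilon$ condition imposes the inequality only where the loss is at least $\epsilon$. For two classes it lowers the threshold to $\sqrt n-2\sqrt\epsilon$, up to the same additive constant (Section~\ref{sec:eps}).

\subsection{Related work}

The underlying inequality is due to Polyak~\cite{Polyak} and {\L}ojasiewicz~\cite{Loj}. Local versions are used to analyze non-linear models in, among other works, \cite{OS,LZB,Song,Chatterjee}. There the inequality is verified for neural networks through a Jacobian of full row rank, which requires $m\ge N$. Parameter-counting lower bounds for trainability, such as the one in~\cite{KH}, concern real labels. We know of no earlier upper bound on $m_0(Y_{n,2})$ below $n$, and of no earlier lower bound that grows with $n$.

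The closest work is that of Yarotsky~\cite{Yarotsky}. For any distribution of targets, he constructs a two-parameter model on which gradient flow from one fixed initial point learns the target with probability arbitrarily close to one. In particular, two parameters suffice to learn all labelings from a fixed initial point. That result does not control the rest of the landscape, and Theorem~\ref{thm:main} shows that such a model cannot be PL$^*$ for all labelings once $n>4$. Following~\cite{DHM}, he also applies the Borsuk--Ulam theorem to the end points of gradient flow, and shows that $m$ parameters cannot learn a whole $m$-sphere of targets. Our lower bound builds on this idea. A finite set contains no sphere, so we use a sphere of relabeling schedules instead. Borsuk--Ulam arguments also bound the dimension of reductions from classification to convex optimization~\cite{CMW}.

Boumal, Criscitiello and Rebjock~\cite{BCR} describe the global structure of a single smooth PL function. Like us, they use the disc theorem and Stallings' theorem. Our problem is to make exponentially many losses of one map PL$^*$ at the same time. The use of neighborly triangulations to eliminate local extrema comes from the theory of tight polyhedra~\cite{Banchoff,Kuhnel}.

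\section{Notation and standard definitions}\label{sec:prelim}

Norms of vectors are Euclidean, and $B(w_0,R)$ is a closed ball. We always take $m\ge1$. A system $\F$ is \emph{regular} if it is $C^\infty$ with bounded first and second derivatives. A regular system is Lipschitz and smooth in the sense of~\cite{LZB}. We write $L_\F$ for a Lipschitz constant of $\F$.

\begin{defi}[PL$^*$ and PL$^*_\epsilon$ conditions]
Let $\mu>0$ and $\epsilon\ge0$. A loss $\Ls$ is $\mu$-PL$^*_\epsilon$ on a set if $\frac12\|\nabla\Ls(w)\|^2\ge\mu\Ls(w)$ at every point $w$ of the set with $\Ls(w)\ge\epsilon$. The case $\epsilon=0$ is the $\mu$-PL$^*$ condition.
\end{defi}

\begin{defi}[Parameter threshold]
For a finite set $Y\subset\R^N$, let $m_\epsilon(Y)$ be the least $m$ for which there are a regular $\F:\R^m\to\R^N$ and $\mu>0$ such that $\Ls_y$ is $\mu$-PL$^*_\epsilon$ on $\R^m$ for every $y\in Y$.
\end{defi}

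The identity map shows that $m_\epsilon(Y)\le N$.

\paragraph{Tools from topology.}
We use simplicial approximation and the Hurewicz, Whitehead and universal coefficient theorems~\cite{Hatcher}, general position~\cite{RS}, and the following results.
\begin{itemize}
\item \emph{Borsuk--Ulam theorem}~\cite{Hatcher}. Every continuous map $S^m\to\R^m$ takes the same value at some pair of antipodal points.
\item \emph{Polytopes}~\cite{Ziegler}. For $d\ge4$, the cyclic $d$-polytope with any number $\ge d+1$ of vertices is simplicial, and any two of its vertices span an edge. The facets of a simplicial polytope other than a given facet $\sigma$ form a triangulation of $\sigma$ that does not subdivide $\partial\sigma$ (the Schlegel diagram). The graph of a $d$-polytope is $d$-connected (Balinski's theorem).
\item \emph{Stallings' theorem}~\cite{Stallings}. A contractible smooth manifold without boundary, of dimension $d\ge5$, that is simply connected at infinity is diffeomorphic to $\R^d$.
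\item \emph{Disc theorem}~\cite[Chapter 8]{Hirsch}. Any two smoothly embedded closed $d$-balls in an open ball of $\R^d$ are carried one onto the other by a diffeomorphism with compact support in that open ball.
\end{itemize}

\section{PL$^*$ for all labelings requires $\sqrt n$ parameters}\label{sec:lower}

The lower bound needs the PL$^*$ condition only in a ball around the initialization.

\begin{thm}[Lower bound]\label{thm:lower}
Let $Y\subset\R^N$ be the vertex set of an $n$-dimensional cube with edge length $\delta$. Let $\F:\R^m\to\R^N$ be $C^2$, let $w_0\in\R^m$, and put $\Lambda=\max_{y\in Y}\|\F(w_0)-y\|$. Suppose that $\Ls_y$ is $\mu$-PL$^*_\epsilon$ on $B(w_0,R)$ for every $y\in Y$, and that either

\noindent (a) $R\ge3\Lambda/\sqrt\mu$, or

\noindent (b) $\epsilon=0$, the map $\F$ is $L_\F$-Lipschitz on the ball, and $R\ge2L_\F\Lambda/\mu$.

\noindent Then $m\ge\sqrt n-2\sqrt{2\epsilon}/\delta$.
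\end{thm}

The radius in (b) is the one in the convergence theorem~\cite[Theorem 6]{LZB}, maximized over the labelings.

We first describe training with changing labels. Put $r=\sqrt{2\epsilon}$ and define the excess residual
\[
\xi_y(w)=\max\{\|\F(w)-y\|-r,\,0\}.
\]
This is the distance from $\F(w)$ to a closed convex set, so $\xi_y^2$ has a locally Lipschitz gradient.

\begin{lemma}[Training with changing labels]\label{lem:flow}
Suppose that $\Ls_y$ is $\mu$-PL$^*_\epsilon$ on $B(w_0,R)$ for all $y\in Y$. Let $y(t)\in Y$ be piecewise constant, with jumps of total length at most $\Delta$, and let $R>(\Lambda+\Delta)/\sqrt\mu$. Then the solution of
\begin{equation}\label{eq:flow}
\dot w=-\tfrac12\nabla\xi_{y(t)}^2(w),\qquad w(0)=w_0,
\end{equation}
has length at most $(\Lambda+\Delta)/\sqrt\mu$. The function $\xi(t)=\xi_{y(t)}(w(t))$ satisfies $\dot\xi\le-\mu\xi$ between jumps, and at a jump it increases by at most the length of the jump.
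\end{lemma}

\begin{proof}
At points of the ball with $\xi_y>0$, the PL$^*_\epsilon$ condition says that $\|\nabla\xi_y\|^2\ge\mu$. Hence $\dot\xi=-\xi\|\nabla\xi_y\|^2\le-\mu\xi$ and $\|\dot w\|=\xi\|\nabla\xi_y\|\le-\dot\xi/\sqrt\mu$. Where $\xi_y=0$ the flow is at rest. The claim about jumps is the triangle inequality. So the total decrease of $\xi$ is at most $\Lambda+\Delta$. This bounds the length of the path and shows that it never reaches the boundary of the ball.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $m<\sqrt n$.

\paragraph{Step 1. The ball is large enough.}
We claim that $R\sqrt\mu>\Lambda+\delta m$. Opposite vertices of the cube give $2\Lambda\ge\delta\sqrt n>\delta m$, which proves the claim in case (a).

In case (b) put $\kappa=L_\F^2/\mu$. Since $\sqrt\mu\le\|\nabla\xi_y\|\le L_\F$ wherever $\xi_y>0$, we have $\kappa\ge1$ and $R\sqrt\mu\ge2\sqrt\kappa\Lambda\ge2\Lambda$. By Lemma~\ref{lem:flow} with $\Delta=0$, each equation $\F(w)=y$ has a solution within $\Lambda/\sqrt\mu$ of $w_0$. These $2^n$ solutions are at least $\delta/L_\F$ apart. Comparing volumes and using $n\ge m^2+1$, we get
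\[
1+2\sqrt\kappa\Lambda/\delta\;\ge\;2^{n/m}\;\ge\;2^{m+1/m}\;>\;2m+1 .
\]
Thus $\sqrt\kappa\Lambda>\delta m$ and $R\sqrt\mu\ge\Lambda+\sqrt\kappa\Lambda>\Lambda+\delta m$.

\paragraph{Step 2. A sphere of relabeling schedules.}
Index the vertices by sets $A\subset\{1,\dots,n\}$, so that $\|y_A-y_{A'}\|=\delta\sqrt{|A\triangle A'|}$. Choose $a_1,\dots,a_n\in\R^{m+1}$ such that any $m+1$ of them are linearly independent. By compactness there is $\gamma>0$ such that, for each $v\in S^m$, at most $m$ indices satisfy $|\ip{a_i}{v}|<\gamma$. Let $j(v)$ count the indices with $0<\ip{a_i}{v}<\gamma$, and let $j_0(v)$ count those with $\ip{a_i}{v}=0$. Then
\begin{equation}\label{eq:count}
j(v)+j(-v)+j_0(v)\le m .
\end{equation}
Fix $T>0$. For $0<t\le T$ put
\[
A(v,t)=\{i:\ip{a_i}{v}>\gamma(1-t/T)\},
\]
and let $W(v)$ be the position at time $T$ of the flow \eqref{eq:flow} with $y(t)=y_{A(v,t)}$. Exactly $j(v)$ indices change during this run, each of them once. By Step 1 and Lemma~\ref{lem:flow}, the path stays in $B(w_0,R)$.

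The schedules of $v$ and $v'$ differ on a set of times of measure at most $(T/\gamma)\sum_i|\ip{a_i}{v-v'}|$. The finitely many vector fields involved are bounded and Lipschitz on the ball. By Gr\"onwall's inequality, $W:S^m\to\R^m$ is continuous.

Each run contains an interval of length $T/(m+1)$ without jumps. At its end the excess residual is at most $\eta_T=(\Lambda+\delta m)e^{-\mu T/(m+1)}$, and afterwards it grows by at most $\delta j(v)$. Therefore
\begin{equation}\label{eq:final}
\|\F(W(v))-y_{A(v,T)}\|\le r+\eta_T+\delta j(v).
\end{equation}

\paragraph{Step 3. Two antipodal runs meet.}
By the Borsuk--Ulam theorem, $W(v)=W(-v)$ for some $v$. The sets $A(v,T)$ and $A(-v,T)$ differ in $n-j_0$ indices, where $j_0=j_0(v)$. From \eqref{eq:count} and \eqref{eq:final},
\[
\delta(\sqrt n-j_0)\le\delta\sqrt{n-j_0}\le2r+2\eta_T+\delta(m-j_0).
\]
Hence $\delta\sqrt n\le2r+2\eta_T+\delta m$. Letting $T\to\infty$ completes the proof.
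\end{proof}

\section{Under-parameterized systems can be PL$^*$ for all labelings}\label{sec:upper}

The construction uses only three properties of the label set.

\begin{defi}[Admissible label sets]
A finite set $Y\subset\R^N$ with $|Y|\ge2$ is \emph{$(\rho,\delta)$-admissible} if

\noindent (i) $Y$ lies on a sphere of radius $\rho$ inside an affine hyperplane;

\noindent (ii) distinct points of $Y$ are at distance at least $\delta>0$;

\noindent (iii) $Y$ has no obtuse angles: $\ip{y-z}{y-z'}\ge0$ for all $y,z,z'\in Y$.
\end{defi}

\begin{thm}[Construction]\label{thm:upper}
Let $Y\subset\R^N$ be $(\rho,\delta)$-admissible and let $0\le r\le\rho$. Put
\[
m=2\left\lfloor\frac{\rho-r}{\delta}\right\rfloor+10,
\]
and suppose that $m<N$. Then there are a regular system $\F:\R^m\to\R^N$ and $\mu>0$ with the following properties for every $y\in Y$. The loss $\Ls_y$ has bounded Hessian and exactly one critical point, which is a non-degenerate minimum of value $r^2/2$. Moreover,
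\begin{equation}\label{eq:pl}
\tfrac12\|\nabla\Ls_y(w)\|^2\ge\mu\left(\Ls_y(w)-r^2/2\right)\qquad\text{for all }w\in\R^m.
\end{equation}
\end{thm}

The main case is $r=0$. Positive $r$ is used only in Section~\ref{sec:eps}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The labelings that use only the first two classes form a cube with edge $\sqrt2$, so Theorem~\ref{thm:lower} gives the lower bound. Every subset of $\{0,1\}^N$ satisfies (iii), coordinate by coordinate. The points of $Y_{n,c}$ have coordinate sum $n$ and are equidistant from $(1/c,\dots,1/c)$. So $Y_{n,c}$ is admissible with $\rho^2=n(1-1/c)$ and $\delta=\sqrt2$. Apply Theorem~\ref{thm:upper} with $r=0$ if $m<N$, and use the identity map otherwise.
\end{proof}

\begin{remark}[Scalar labels]\label{rem:scalar}
Suppose that two classes are encoded by $\pm1$, with the class of the first sample named $+1$. The label set $Y=\{1\}\times\{\pm1\}^{n-1}$ then contains every division of the data into two classes. Theorems~\ref{thm:lower} and~\ref{thm:upper} give $\sqrt{n-1}\le m_0(Y)\le\sqrt{n-1}+10$.
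\end{remark}

\paragraph{Making the losses affine.}
Choose coordinates so that $\R^N=E\times\R$ and $Y$ lies on the sphere of radius $\rho$ about the origin of $E=\R^{N-1}$. We use the standard lifting to a paraboloid and represent an output $(u,h)$ by the point $p=(u,s)$ with $s=\|u\|^2+h^2$. Define
\[
\omega(u,s)=s-\|u\|^2,\qquad
\ell_y(u,s)=\|u-y\|^2+\omega(u,s)=s-2\ip{u}{y}+\rho^2 .
\]
Then $\ell_y$ is twice the loss, and it is affine in $p$. The points that represent outputs form the convex set $Z=\{\omega\ge0\}$. For $y,z\in Y$,
\begin{equation}\label{eq:diff}
\ell_z(u,s)=\ell_y(u,s)+\|y-z\|^2+2\ip{u-y}{y-z}.
\end{equation}

\subsection{A low-dimensional complex with contractible sublevel sets}

A \emph{placed complex} is a finite abstract simplicial complex $X$ with a position in $Z$ assigned to each vertex. Positions may coincide. We write $X_y^{\le t}$ and $X_y^{<t}$ for the subcomplexes induced by the vertices at which $\ell_y\le t$ and $\ell_y<t$, respectively.

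\begin{prop}\label{prop:complex}
There is a placed complex $X$ of dimension at most $k=\lfloor(\rho-r)/\delta\rfloor+4$ such that, for every $y\in Y$:

\noindent (a) $X$ has a vertex $o_y$ at $(y,\rho^2+r^2)$, and $\ell_y\ge\ell_y(o_y)=r^2$ at all vertices;

\noindent (b) $X_y^{\le t}$ is contractible for all $t\ge r^2$.

\noindent In addition, every vertex satisfies $\|u\|\ge\rho$ or $\omega>0$.
\end{prop}

We will fill the holes in the sublevel complexes in order of increasing level. To control the dimension, call a pair $(y,t)$ \emph{$d$-clean} if
\[
H_d(X_y^{\le t},X_y^{<t};G)=0\quad\text{for every abelian group }G.
\]
The next lemma attaches a cell for one label. For the other labels, the cell is invisible below level $t+\delta^2$, and it creates no top-dimensional homology below the much higher level $(\sqrt t+\delta)^2$. This second property is the source of the square root.

\begin{lemma}[Attaching a cell]\label{lem:cell}
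Let $X$ be a placed complex, $y\in Y$, $t\ge0$ and $i\ge1$. Let $\Sigma$ be a subdivision of the boundary of an $i$-simplex, and let $\varphi:\Sigma\to X_y^{\le t}$ be simplicial. Then one can add simplices of dimension at most $i$, each containing a new vertex, to obtain a placed complex $\hat X$ such that:

\noindent (a) every new vertex satisfies $\ell_y=t$, $\ \ell_z\ge t+\delta^2$ for all $z\ne y$, and $\|u\|\ge\rho$;

\noindent (b) $\hat X_y^{\le t}$ is homotopy equivalent, relative to $X_y^{\le t}$, to $X_y^{\le t}$ with an $i$-cell attached along $\varphi$;

\noindent (c) if $i\ge3$ and $\dim X\le i$, then every $i$-clean pair $(z,t')$ with $z\ne y$ and $t'<(\sqrt t+\delta)^2$ remains $i$-clean in $\hat X$.
\end{lemma}

\begin{proof}
Let $C$ be the convex cone generated by the vectors $y-z$, $z\in Y$. Every $x\in C$ satisfies $\ip{x}{y-z}\ge0$, by (iii). It also satisfies $\ip{x}{y}\ge0$, because $\ip{y-z}{y}=\frac12\|y-z\|^2$. For $x\in C$ with $\|x\|^2\le t$, let $[x]\in Z$ be the point with $u=y+x$ and $\omega=t-\|x\|^2$. By \eqref{eq:diff},
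\begin{equation}\label{eq:new}
\ell_z([x])=t+\|y-z\|^2+2\ip{x}{y-z}\qquad(z\in Y).
\end{equation}
All new vertices will be placed at points of the form $[x]$, which gives (a).

\paragraph{Step 1. A cylinder along which no loss decreases.}
Regard the vertices of $\Sigma$ as new, and order them. If $\varphi(v)$ has position $(u,s)$, place $v$ at $[x]$, where $x$ is the Euclidean projection of $u-y$ onto $C$. Projection onto a convex cone satisfies
\[
\|x\|^2\le\|u-y\|^2\le t,\qquad \ip{x}{x'}\ge\ip{u-y}{x'}\quad\text{for all }x'\in C .
\]
Comparing \eqref{eq:diff} with \eqref{eq:new}, we obtain
\begin{equation}\label{eq:mono}
\ell_z(v)\ge\ell_z(\varphi(v))\qquad\text{for all }z\in Y.
\end{equation}

Let $\Cyl$ be the simplicial mapping cylinder of $\varphi$. It consists of $X$ and all sets $\varphi(\alpha)\cup\beta$, where $\alpha\cup\beta$ is a simplex of $\Sigma$ and every element of $\alpha$ is less than or equal to every element of $\beta$. The new simplices have dimension at most $i$.

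Consider any sublevel complex $\Cyl_z^{\le t'}$ or $\Cyl_z^{<t'}$, and let $v$ be the least vertex of $\Sigma$ in it. By \eqref{eq:mono} it contains $\varphi(v)$. Any of its simplices that contains $v$ can be enlarged by $\varphi(v)$, by adding $v$ to $\alpha$. So sliding $v$ to $\varphi(v)$ is a deformation retraction that deletes $v$. Repeating this, we see that every sublevel complex of $\Cyl$ deformation retracts onto the corresponding sublevel complex of $X$, by a map that agrees with $\varphi$ on the vertices of $\Sigma$.

\paragraph{Step 2. A ball without low local maxima.}
Let $\mathcal D$ be the cone over $\Sigma$, with a new apex placed at $[0]$. If $i\ge3$, subdivide each $i$-simplex $\sigma$ of this cone as follows. Take a cyclic $(i+1)$-polytope $\Pi_\sigma$ with $i+|Y|$ vertices, identify one of its facets with $\sigma$, and replace $\sigma$ by the other facets. This introduces $|Y|-1$ vertices, which we call $v_{\sigma,z}$ for $z\ne y$. Place $v_{\sigma,z}$ at $[\sqrt t\,(y-z)/\|y-z\|]$. By \eqref{eq:new},
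\begin{equation}\label{eq:far}
\ell_z(v_{\sigma,z})=(\sqrt t+\|y-z\|)^2\ge(\sqrt t+\delta)^2 .
\end{equation}
In all cases $\mathcal D$ is a triangulated $i$-ball with boundary $\Sigma$. Put $\hat X=\Cyl\cup_\Sigma\mathcal D$. Then $\hat X_y^{\le t}=\Cyl_y^{\le t}\cup_\Sigma\mathcal D$, and (b) follows from Step 1.

\paragraph{Step 3. Proof of (c).}
Let $\zeta$ be a relative $i$-cycle of $(\hat X_z^{\le t'},\hat X_z^{<t'})$ with coefficients in $G$. We view it as a chain of $\hat X$ supported on simplices whose largest value of $\ell_z$ is exactly $t'$. Its boundary has coefficient zero on every $(i-1)$-simplex that contains a vertex of value $t'$.

Suppose that a facet of some $\Pi_\sigma$ has a non-zero coefficient, and let $v$ be a vertex of this facet with $\ell_z(v)=t'$. Consider the facets of $\Pi_\sigma$ that contain $v$, and call two of them adjacent if they share an $(i-1)$-face. This is the graph of an $i$-polytope, namely the facet of the polar polytope dual to $v$. By Balinski's theorem it stays connected when $\sigma$ is removed.

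A face shared by two of the remaining facets contains $v$. It is not a face of $\sigma$, so it lies in no other $i$-simplex of $\hat X$. The two facets therefore have the same coefficient up to sign. Hence all the remaining facets have non-zero coefficients. But $v$ and $v_{\sigma,z}$ span an edge, so one of these facets contains $v_{\sigma,z}$. By \eqref{eq:far} its coefficient is zero, a contradiction.

Thus $\zeta$ is a relative cycle of $(\Cyl_z^{\le t'},\Cyl_z^{<t'})$. By Step 1 this pair has the same homology as $(X_z^{\le t'},X_z^{<t'})$, so $\zeta$ is a boundary. There are no $(i+1)$-simplices, and hence $\zeta=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Put $T_j=(r+j\delta)^2$. We show by induction on $j$ that there is a placed complex of dimension at most $j+2$ that satisfies (a), has $\|u\|\ge\rho$ at all vertices, and has $X_y^{\le t}$ contractible for all $y$ and all $t\in[T_0,T_j)$. For $j=0$, take the isolated vertices $o_y$.

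For the inductive step put $d=j+3$, and consider the pairs $(y,t)$ with $t\in[T_j,T_{j+1})$. Call a pair \emph{bad} if $X_y^{\le t}$ is not contractible. We repair bad pairs one at a time, always choosing one with the least $t$, and maintain the following invariant:
\begin{center}
$\dim X\le d$, and every pair in this range that has not been repaired is $d$-clean.
\end{center}
It holds at the start, since there are no $d$-simplices.

\paragraph{Step 1. Repairing a pair.}
Let $(y,t)$ be the chosen pair. The complex $X_y^{<t}$ is contractible or empty, and $t$ is the value of $\ell_y$ at some vertex. Use Lemma~\ref{lem:cell} to attach cells of dimensions $1,\dots,d-1$ in turn, until $X_y^{\le t}$ is $(d-2)$-connected. Finitely many cells suffice, because the first non-trivial homotopy group of a finite complex is finitely generated. No $d$-simplex is added, so all $d$-clean pairs stay $d$-clean.

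The exact sequence of the pair now gives $H_d(X_y^{\le t};G)=0$ for all $G$. By the universal coefficient theorem, $H_{d-1}(X_y^{\le t};\mathbb Z)$ is free. Since $d\ge3$, the Hurewicz theorem represents a basis of this group by maps of $(d-1)$-spheres. Attach $d$-cells along these maps, again by Lemma~\ref{lem:cell}. The resulting $X_y^{\le t}$ is simply connected and acyclic, hence contractible.

\paragraph{Step 2. The invariant is preserved.}
Pairs $(z,t')$ with $z\ne y$ are covered by Lemma~\ref{lem:cell}(c), because $t'<T_{j+1}\le(\sqrt t+\delta)^2$. For a pair $(y,t')$ with $t'\ne t$ the relative chain complex is unchanged, because the largest value of $\ell_y$ on each new simplex is exactly $t$.

\paragraph{Step 3. The process terminates.}
By Lemma~\ref{lem:cell}(a), a repair at $(y,t)$ does not change $X_y^{\le t'}$ for $t'<t$, nor $X_z^{\le t'}$ for $z\neq y$ and $t'<t+\delta^2$. So the levels of successive repairs are non-decreasing, no pair is repaired twice, and the levels below $T_j$ are unaffected.

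Suppose there were infinitely many repairs, with levels tending to $t_\infty$. Once the level exceeds $t_\infty-\delta^2$, a new vertex $v$ gives no pair $(z,\ell_z(v))$ of level at most $t_\infty$ other than the pair being repaired. From then on only finitely many pairs are available for repair, a contradiction. This completes the induction.

\paragraph{Step 4. The remaining levels.}
Take $j=\lfloor(\rho-r)/\delta\rfloor+1$, so that $T_j>\rho^2$. Replace $X$ by the cone over $X$ with apex placed at $(0,T_j-\rho^2)$. At the apex $\omega>0$, and $\ell_y=T_j$ for every $y$. The sublevel complexes with $t<T_j$ are unchanged, and those with $t\ge T_j$ are cones. The dimension is at most $j+3=k$.
\end{proof}

\subsection{From the complex to a smooth system}

Smoothing a piecewise linear map can create critical points, and we must avoid them for all labels at once. We therefore smooth separately for each label, using $2k+1=m-1$ parameters. One more parameter $\tau$ then selects among the results.

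The selector moves the output along a parabola $S(\tau)=(\tau b,\tau^2)$, where $b\in E$ and $\|b\|<1$. Put
\[
\tau_y=\ip{b}{y},\qquad \tilde y=y-\tau_yb,\qquad Q(u)=\|u\|^2+\frac{\ip{u}{b}^2}{1-\|b\|^2},
\]
and define $\tilde\ell_y=\ell_y-\tau_y^2$ and $\tilde\omega(u,s)=s-Q(u)$. Expanding the squares gives, for $p=(u,s)$,
\begin{align}
\ell_y(p+S(\tau))&=\tilde\ell_y(p)+(\tau-\tau_y)^2,\label{eq:id1}\\
\omega(p+S(\tau))&=\tilde\omega(p)+(1-\|b\|^2)\Big(\tau-\frac{\ip{u}{b}}{1-\|b\|^2}\Big)^2,\label{eq:id2}\\
\tilde\ell_y(p)&=Q(u-\tilde y)+\tilde\omega(p).\label{eq:id3}
\end{align}

\begin{prop}[Smoothing for one label at a time]\label{prop:smooth}
There are a vector $b$ with $\|b\|<1$, for which the numbers $\tau_y$ are distinct, and a continuous map $P:\R^{m-1}\to E\times\R$, with the following property. For every $y\in Y$ and $\eta>0$ there is a $C^\infty$ map $P_y:\R^{m-1}\to E\times\R$ such that:

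\noindent (a) $\|P_y-P\|\le\eta$ everywhere;

\noindent (b) $g_y=\tilde\ell_y\circ P_y$ has exactly one critical point $x_y$, a non-degenerate global minimum of value $r^2$;

\noindent (c) $\tilde\omega\circ P_y\ge0$, with strict inequality wherever $g_y>0$;

\noindent (d) $P_y(x)-(0,\|x\|^2)$ is bounded, together with its first and second derivatives.
\end{prop}

The proof, which starts from Proposition~\ref{prop:complex}, is in Appendix~\ref{app:smooth}. To return from $(u,s)$ to the output $(u,h)$ we must take the square root of $\omega$. The next lemma, proved in Appendix~\ref{app:root}, deals with its zeros.

\begin{lemma}[Taking the square root]\label{lem:root}
Let $m\le\dim E$, and let $U:\R^m\to E$ and $\Omega:\R^m\to[0,\infty)$ be $C^\infty$. Suppose that for each $y\in Y$ the function $\|U-y\|^2+\Omega$ has exactly one critical point $w_y$, a non-degenerate zero, and that $\Omega>0$ away from these points. Then there are $C^\infty$ maps $\hat U$ and $h$, equal to $U$ and $\sqrt\Omega$ outside a compact set, such that each $\|\hat U-y\|^2+h^2$ has exactly one critical point, a non-degenerate zero.
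\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $b$ and $P$ from Proposition~\ref{prop:smooth}.

\paragraph{Step 1. Merging the maps $P_y$.}
Choose $a>0$ and a smooth partition of unity $(\chi_y)_{y\in Y}$ on $\R$, with compactly supported derivatives, such that $\chi_y=1$ on $[\tau_y-a,\tau_y+a]$. Then choose $\eta>0$ with $(1+2\rho)\eta\sum_z\sup|\chi_z'|\le a$, and take the corresponding maps $P_y$. For $w=(x,\tau)\in\R^{m-1}\times\R$ define
\[
\Phi(w)=S(\tau)+\sum_{z\in Y}\chi_z(\tau)P_z(x).
\]
By \eqref{eq:id1},
\[
\ell_y(\Phi(w))=(\tau-\tau_y)^2+\sum_z\chi_z(\tau)\,\tilde\ell_y(P_z(x)).
\]
For $|\tau-\tau_y|<a$ this equals $(\tau-\tau_y)^2+g_y(x)$. For $|\tau-\tau_y|\ge a$ we use $\sum_z\chi_z'=0$ to get
\[
\big|\partial_\tau\,\ell_y(\Phi(w))\big|\ge2a-\sum_z|\chi_z'(\tau)|\,\big|\tilde\ell_y(P_z(x))-\tilde\ell_y(P(x))\big|\ge a .
\]
So the only critical point of $\ell_y\circ\Phi$ is $w_y=(x_y,\tau_y)$, a non-degenerate minimum of value $r^2$.

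\paragraph{Step 2. Defining the system.}
Let $U$ be the $E$-component of $\Phi$ and let $\Omega=\omega\circ\Phi$. Then $\ell_y\circ\Phi=\|U-y\|^2+\Omega$. By \eqref{eq:id2} and the concavity of $\tilde\omega$,
\begin{equation}\label{eq:slack}
\Omega(w)\ge\tilde\omega\Big(\sum_z\chi_z(\tau)P_z(x)\Big)\ge\sum_z\chi_z(\tau)\,\tilde\omega(P_z(x))\ge0 .
\end{equation}
If $r>0$, the last inequality is strict, and we put $\F=(U,\sqrt\Omega)$.

Let $r=0$ and suppose that $\Omega(w)=0$. For each $z$ with $\chi_z(\tau)>0$ we then have $g_z(x)=0$. Hence $x=x_z$, and by \eqref{eq:id3} the $E$-component of $P_z(x)$ is $\tilde z$. The points $\tilde z$ are distinct and $Q$ is strictly convex, so equality in the middle of \eqref{eq:slack} allows only one such $z$. Now \eqref{eq:id2} gives $\tau=\ip{\tilde z}{b}/(1-\|b\|^2)=\tau_z$. Thus $\Omega$ vanishes only at the points $w_z$. Since $m\le N-1$, Lemma~\ref{lem:root} applies, and we put $\F=(\hat U,h)$.

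In both cases $\F$ is $C^\infty$, and each $\Ls_y$ has exactly one critical point, a non-degenerate minimum of value $r^2/2$.

\paragraph{Step 3. Behavior at infinity.}
By Proposition~\ref{prop:smooth}(d), the map $\Phi(w)-(\tau b,\|w\|^2)$ is bounded together with its first two derivatives. So $U$ has bounded first and second derivatives. As $\|w\|\to\infty$, we have $\Omega\ge(1-\|b\|^2)\|w\|^2-O(\|w\|)$, while $\nabla\Omega$ and $\nabla^2\Omega$ are $O(\|w\|)$. The first two derivatives of $\sqrt\Omega$ are therefore bounded outside a compact set, and $\F$ is regular.

Outside a compact set $2\Ls_y=\ell_y\circ\Phi$. Hence $\Ls_y$ has bounded Hessian, $\Ls_y=\frac12\|w\|^2+O(\|w\|)$, and $\nabla\Ls_y=w+O(1)$. In particular, the critical point is the unique global minimizer. The ratio $\|\nabla\Ls_y\|^2/(\Ls_y-r^2/2)$ is continuous and positive away from this point. It is bounded away from zero near the point, by non-degeneracy, and it tends to $2$ at infinity. Its infimum is thus positive. Since $Y$ is finite, \eqref{eq:pl} follows.
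\end{proof}

\section{Any fixed fraction of $n$ parameters allows a dimension-free rate for GD}\label{sec:cond}

Theorem~\ref{thm:upper} gives no estimate of $\mu$. Applying it to blocks of fixed size gives constants that do not depend on $n$.

\begin{thm}[Parameters and conditioning]\label{thm:cond}
Fix $c\ge2$.

\noindent (a) For every $\alpha>0$ there are $n_0$, $\mu$ and $\kappa$ such that the following holds for all $n\ge n_0$. Some regular system with $m\le\alpha n$ parameters and $L_\F^2/\mu\le\kappa$ is $\mu$-PL$^*$ on $\R^m$ for all $y\in Y_{n,c}$. For every labeling and every initialization, GD with step size $1/(\kappa\mu)$ satisfies
\[
\Ls_y(w_t)\le(1-1/\kappa)^t\,\Ls_y(w_0).
\]

\noindent (b) If a regular system is $\mu$-PL$^*$ on $\R^m$ for all $y\in Y_{n,c}$ and $L_\F^2/\mu\le\kappa$, then
\[
m\ge\frac{n}{8\ln(1+4\sqrt\kappa)} .
\]
\end{thm}

\begin{proof}
(a) Choose $n_0$ such that $\sqrt{2n'}+10\le\alpha n'$ for all $n'\ge n_0$. Split the samples into blocks with sizes in $[n_0,2n_0)$. On each block use the system from the proof of Theorem~\ref{thm:main}, with its own parameters. The loss and its squared gradient norm are sums over the blocks. The Jacobian of the system and the Hessian of the loss are block diagonal. Only finitely many block sizes occur, so there are $\mu$ and $\kappa$, independent of $n$, such that the loss is $\mu$-PL$^*$, $L_\F^2\le\kappa\mu$ and $\|\nabla^2\Ls_y\|\le\kappa\mu$. A step of GD then lowers the loss by at least $\|\nabla\Ls_y\|^2/(2\kappa\mu)\ge\Ls_y/\kappa$.

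(b) By Hoeffding's inequality and a greedy choice, there are at least $e^{n/8}$ two-class labelings, any two of which differ on more than $n/4$ samples. Start from a solution for one of them. By Lemma~\ref{lem:flow}, each of the others has a solution within distance $\sqrt{2n/\mu}$. These solutions are at least $\sqrt{n/2}/L_\F$ apart. Comparing volumes gives $(1+4\sqrt\kappa)^m\ge e^{n/8}$.
\end{proof}

\begin{remark}
For $c=2$, the labelings used in (b) form an admissible set with $\delta>\rho$. By Theorem~\ref{thm:upper}, ten parameters suffice for PL$^*$ on this exponentially large set. So the threshold in Theorem~\ref{thm:main} is not explained by the number of labelings.
\end{remark}

\section{The threshold for the PL$^*_\epsilon$ condition}\label{sec:eps}

Liu, Zhu and Belkin suggest that large under-parameterized systems may behave like over-parameterized ones until the loss reaches some level $\epsilon$. For two classes we can say how small such a system can be. The relevant range is $\epsilon\le n/4$, since the constant prediction $(\frac12,\frac12)$ has loss $n/4$.

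\begin{thm}[PL$^*_\epsilon$ threshold]\label{thm:eps}
For all $n\ge1$ and $0\le\epsilon\le n/4$,
\[
\sqrt n-2\sqrt\epsilon\;\le\;m_\epsilon(Y_{n,2})\;\le\;\sqrt n-2\sqrt\epsilon+10 .
\]
\end{thm}

\begin{proof}
Here $\delta=\sqrt2$ and $\rho=\sqrt{n/2}$. The lower bound is Theorem~\ref{thm:lower}, and the case $\epsilon=0$ is Theorem~\ref{thm:main}. For $\epsilon>0$, choose $r<\sqrt{2\epsilon}$ so close to $\sqrt{2\epsilon}$ that $\lfloor(\rho-r)/\delta\rfloor=\lfloor(\rho-\sqrt{2\epsilon})/\delta\rfloor$. The number $m$ in Theorem~\ref{thm:upper} is then at most $\sqrt n-2\sqrt\epsilon+10$, and we may assume $m<N$. Wherever $\Ls_y\ge\epsilon$, we have $\Ls_y-r^2/2\ge(1-r^2/(2\epsilon))\Ls_y$. So \eqref{eq:pl} implies PL$^*_\epsilon$.
\end{proof}

For comparison, an affine system needs $m\ge n-4\epsilon$, since its minimal loss, averaged over the labelings, is at least $(n-m)/4$.

\section{Concluding comments}

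\paragraph{Three requirements, three thresholds.}
Consider all two-class labelings of $n$ samples. Convergence of gradient flow from one chosen point can be achieved with two parameters~\cite{Yarotsky}. A PL$^*$ landscape needs $\sqrt n+O(1)$ parameters. A PL$^*$ landscape with bounded condition number needs a linear number, but the proportion can be arbitrarily small. None of these requires a non-singular tangent kernel.

\paragraph{PL$^*$ without essential non-convexity.}
In the over-parameterized setting of~\cite{LZB}, PL$^*$ comes with curved manifolds of solutions and a failure of local convexity. In our systems each labeling has a unique solution, and the loss is strongly convex near it.

\paragraph{Scope of the construction.}
Each of our systems is the training map of a model. Given distinct inputs $x_1,\dots,x_n$, take $f(w;x)=\sum_i\phi_i(x)\F_i(w)$, where $\F_i$ is the $i$th block of outputs and the functions $\phi_i$ satisfy $\phi_i(x_j)=\mathbf 1_{i=j}$. This model depends on the inputs but not on the labels. It is not a standard architecture, and we give no bound on the cost of evaluating it at the threshold. The lower bound applies to every $C^2$ architecture.

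\paragraph{What remains open.}
For $c\ge3$ the leading terms in Theorem~\ref{thm:main} differ by a factor less than $\sqrt2$. The construction also uses one output direction along which all label vectors agree. One-hot labels have such a direction, and so do the scalar labels of Remark~\ref{rem:scalar}. For the full set $\{\pm1\}^n\subset\R^n$, which lists every division of the data twice, our lower bound holds but we have not proved a matching upper bound.

\appendix

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

Let $X$ be the complex of Proposition~\ref{prop:complex}. Recall that $m-1=2k+1$ and $k\ge4$.

\paragraph{Step 1. Making room for the selector.}
For a small $\lambda>0$, move every vertex by the map
\[
p\mapsto(1-\lambda)p+\lambda\,(0,\;r^2+\delta^2/2-\rho^2).
\]
Each value $\ell_y$ becomes $(1-\lambda)\ell_y+\lambda(r^2+\delta^2/2)$, so the family of sublevel complexes is unchanged. The value of $\omega$ becomes
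\[
(1-\lambda)\omega+\lambda\big((1-\lambda)\|u\|^2-\rho^2+r^2+\delta^2/2\big).
\]
Every vertex had $\|u\|\ge\rho$ or $\omega>0$, so this is positive at all vertices when $\lambda$ is small. Fix such a $\lambda$. At the vertex $o_y$, the move changes $\ell_z$ by $\lambda(\delta^2/2-\|y-z\|^2)$. This change is positive for $z=y$ and negative for $z\ne y$.

Let $q_y=(\tilde y,Q(\tilde y)+r^2)$. Then $\tilde\ell_y(q_y)=\tilde\omega(q_y)=r^2$, by \eqref{eq:id3}. As $b\to0$, the point $q_y$ tends to the original position of $o_y$, and $\tilde\omega$ tends to $\omega$. We can therefore fix a small $b$, with distinct $\tau_y$, such that $\tilde\omega>0$ at all moved vertices and, for the moved $o_y$,
\[
\ell_y(q_y)<\ell_y(o_y),\qquad \ell_z(q_y)>\ell_z(o_y)\quad(z\ne y).
\]
For each $y$, add a vertex at $q_y$ and an edge joining it to $o_y$. Call the result $X$ again. A non-empty sublevel complex of $\ell_y$ is now either the single vertex $q_y$ or an old non-empty sublevel complex with pendant edges attached. Hence it is contractible. Moreover, $\tilde\omega\ge0$ at all vertices, and the least value of $\tilde\ell_y$ is $r^2$.

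\paragraph{Step 2. The map $P$.}
Put the vertices of $X$ in general position in $\R^{2k+1}$. This embeds $X$ as a polyhedron $|X|$. Define $P$ on $|X|$ by sending each vertex to its position in $Z$ and extending affinely on simplices.

Take a cube containing $|X|$ in its interior. Triangulate it so that a subdivision of $X$ is an induced subcomplex; one barycentric subdivision makes any subcomplex induced. Send all other vertices to $(0,M)$ and extend affinely on simplices. Outside the cube put $P(x)=(0,\max\{M,\|x\|^2\})$. Here $M$ is so large that the cube lies in $\{\|x\|^2<M\}$ and, for every $y$, the number $\tilde\ell_y(0,M)$ exceeds all values of $\tilde\ell_y\circ P$ on $|X|$.

The map $P$ is continuous, its $E$-component has compact support, and $\tilde\omega\circ P\ge0$ by concavity. From now on fix $y$, and put $f=\tilde\ell_y\circ P$ and $t_*=\tilde\ell_y(0,M)$. The function $f$ has compact sublevel sets and minimum $r^2$. For $\|x\|^2\ge M$ it equals $t_*+\|x\|^2-M$.

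\paragraph{Step 3. Open sublevel sets are Euclidean spaces.}
We claim that $V=\{f<t\}$ is diffeomorphic to $\R^{2k+1}$ for all but finitely many $t>r^2$. For $t>t_*$ it is a round ball.

Let $t<t_*$, and assume that $t$ is not the value of $f$ at a vertex of the triangulation. Let $K$ and $K^+$ be the subcomplexes induced by the vertices with $f<t$ and $f>t$. Each point of the cube outside $K\cup K^+$ lies on a unique segment that joins a point of $K$ to a point of $K^+$ within a simplex, and $f$ is strictly increasing along this segment. Hence $V$ deformation retracts onto $K$, and
\[
V\setminus K\cong\{f=t\}\times(0,1).
\]
Under this homeomorphism, the sets $\{f=t\}\times(\theta,1)$ are the complements of compact sets that exhaust $V$ as $\theta\to1$.

Since $t<t_*$, the complex $K$ lies in $|X|$. Retracting along segments in the same way shows that both $K$ and $X_y^{\le t+\tau_y^2}$ are deformation retracts of $\{x\in|X|:f(x)\le t\}$. So $K$ and $V$ are contractible.

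The codimension of $K$ is at least $k+1\ge3$. By general position, $V\setminus K$ is connected and simply connected, and therefore so is $\{f=t\}$. Thus $V$ is simply connected at infinity. Stallings' theorem proves the claim.

\paragraph{Step 4. A nearby function with one critical point.}
Let $\nu>0$. Choose $r^2=t_0<t_1<\dots<t_J$, with gaps at most $\nu/2$ and $t_J>t_*$, such that Step 3 applies to $t_1,\dots,t_J$. Let $B_J$ be the round ball $\{f\le t_J\}$. For $1\le j<J$, Step 3 gives a smoothly embedded closed ball $B_j$ with
\[
\{f\le t_{j-1}\}\subset\operatorname{int}B_j\subset B_j\subset\{f<t_j\}.
\]
Each of these balls lies in the interior of the next.

Choose a smooth function $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=r^2$, $\Gamma'>0$, and $\Gamma(s)=t_*+s-M$ for $s\ge M$. Let $O_j$ be the round ball $\{\Gamma(\|x\|^2)\le t_j\}$. Then $O_J=B_J$. Apply the disc theorem inside $\operatorname{int}O_{j+1}$, for $j=J-1,\dots,1$ in turn. This gives a diffeomorphism $\psi$, equal to the identity outside $B_J$, with $\psi(B_j)=O_j$ for all $j$.

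Put $g(x)=\Gamma(\|\psi(x)\|^2)$. Its only critical point is a non-degenerate global minimum of value $r^2$, and $g=f$ outside $B_J$. On $B_1$ both $f$ and $g$ take values in $[t_0,t_1]$. On $B_j\setminus B_{j-1}$ both take values in $[t_{j-2},t_j]$. Hence $|g-f|\le\nu$ everywhere.

\paragraph{Step 5. Lifting $g$ to a map.}
Write $P=(u_0,s_0)$. By \eqref{eq:id3}, $Q(u_0-\tilde y)\le f\le g+\nu$. Mollifying $u_0$ gives a smooth, compactly supported $\bar u$ with $\|\bar u-u_0\|\le\nu$ and $Q(\bar u-\tilde y)\le g+2\nu$. Define
\[
u_1=\tilde y+\frac{g}{g+2\nu}\,(\bar u-\tilde y),\qquad s_1=g+2\ip{u_1}{y}-\rho^2+\tau_y^2,\qquad P_y=(u_1,s_1).
\]
Then $\tilde\ell_y\circ P_y=g$, which is (b). By \eqref{eq:id3},
\[
\tilde\omega\circ P_y=g-Q(u_1-\tilde y)\ge g-\frac{g^2}{g+2\nu}=\frac{2\nu g}{g+2\nu},
\]
which gives (c). Outside a compact set we have $g=\|x\|^2+\rho^2-\tau_y^2$, $\ u_1=2\nu\tilde y/(g+2\nu)$ and $s_1=\|x\|^2+2\ip{u_1}{y}$, which gives (d). Finally,
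\[
\|u_1-\bar u\|^2\le\Big(\frac{2\nu}{g+2\nu}\Big)^2Q(\bar u-\tilde y)\le2\nu,\qquad |s_1-s_0|\le|g-f|+2\rho\|u_1-u_0\| .
\]
So (a) holds when $\nu$ is small enough. \qed

\section{Proof of Lemma~\ref{lem:root}}\label{app:root}

We have $U(w_y)=y$ and $\Omega(w_y)=0$. In particular the points $w_y$ are distinct.

\paragraph{Step 1. Making the differential injective at the solutions.}
Near each $w_y$, add to $U$ the map $w\mapsto J_y(w-w_y)$, multiplied by a fixed cutoff function that equals $1$ near $w_y$. The cutoffs have disjoint compact supports. Since $m\le\dim E$, there are arbitrarily small matrices $J_y$ for which the resulting map $\hat U$ has injective differential at every $w_y$.

Each function $\|\hat U-y\|^2+\Omega$ differs from the original by a $C^2$-small function supported in a fixed compact set, and it still vanishes at $w_y$. For small $J_y$ it therefore still has $w_y$ as its only critical point.

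\paragraph{Step 2. Cutting off the square root.}
Let $\theta:[0,\infty)\to[0,1]$ be smooth and non-decreasing, with $\theta=0$ on $[0,\frac12]$ and $\theta=1$ on $[1,\infty)$. For small $\nu>0$ put
\[
h(w)=\sqrt{\Omega(w)}\;\prod_{y\in Y}\theta\big(\|w-w_y\|/\nu\big).
\]
This function is $C^\infty$ and equals $\sqrt\Omega$ outside the disjoint balls $B(w_y,\nu)$. It remains to examine one such ball. Write $v=w-w_y$.

Since $\Omega\ge0$ vanishes at $w_y$, on this ball $\Omega=O(\nu^2)$ and $\nabla\Omega=O(\nu)$. Hence $\nabla(h^2)=O(\nu)$. For $z\ne y$, the gradient of $\|\hat U-z\|^2$ at $w_y$ equals that of $\|\hat U-z\|^2+\Omega$, which is non-zero. So for small $\nu$, the function $\|\hat U-z\|^2+h^2$ has no critical point in the ball.

For $z=y$ we use the radial derivative. The cutoff is non-decreasing in $\|v\|$ and the Hessian of $\Omega$ at $w_y$ is positive semi-definite. Hence
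\[
\ip{v}{\nabla(h^2)}\ge\theta(\|v\|/\nu)^2\,\ip{v}{\nabla\Omega}\ge-O(\|v\|^3),
\]
with a constant independent of $\nu$. It follows that
\[
\big\langle v,\nabla\big(\|\hat U-y\|^2+h^2\big)\big\rangle\ge2\|D\hat U(w_y)v\|^2-O(\|v\|^3),
\]
which is positive for $0<\|v\|\le\nu$ when $\nu$ is small. Near $w_y$ we have $h=0$, so the Hessian at $w_y$ is $2D\hat U(w_y)^TD\hat U(w_y)$. This matrix is positive definite. \qed

\end{document}
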